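# From Stairs to a Ramp: How Unrelated Principal Components Limit the Speed-up from Correlated Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Online stochastic gradient descent (SGD) on a single neuron needs about $d^3$ samples to find a direction hidden in the fourth cumulant of $d$-dimensional inputs. Bardone and Goldt (2024) showed that about $d$ samples suffice when the latent variable of this direction is correlated with that of a covariance spike. We determine how much of this speed-up survives when the data also contain stronger, unrelated Gaussian principal components. For neurons whose loss has a preferred pre-activation variance, the sample complexity becomes $d^{3-2\mu/\beta_1+o(1)}$. Here $\beta_1$ is the strength of the leading unrelated component and $\mu$ is an explicit function of the latent correlation. Every real exponent between 1 and 3 thus occurs in a model whose parameters do not depend on $d$. We also find the exact exponent for $d^\omega$ neurons trained on the same data. It is piecewise linear in $\omega$ and involves the whole spectrum of the unrelated components. The lower bounds hold for every constant learning rate, however it scales with $d$.

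## 1. Introduction

The sample complexity of online SGD in high dimensions is usually read off a Taylor expansion. If the population loss starts at order $k\ge2$ in the overlap with a hidden direction, a neuron needs roughly $d^{k-1}$ samples to find that direction (Ben Arous et al., 2021). The integer $k$ is called the information exponent.

Bardone and Goldt (2024) used this picture to explain how higher-order statistics can be learnt quickly. Their mixed cumulant model (MCM) has a covariance spike $u$ and a fourth-cumulant spike $v$. Alone, $v$ costs about $d^3$ samples. Correlating the two latent variables creates a quadratic term in the loss that couples $u$ and $v$, and the cost drops to about $d\log^2d$. Bardone et al. (2026) proved the same speed-up for a diffusion model.

In both results, the correlated pair carries the leading principal component of the data. A given non-Gaussian feature of a real data set has no reason to be tied to the leading component. We therefore ask:

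> *How much do correlated latent variables help when the data have stronger principal components that are unrelated to them?*

Adding such components leaves the coupling between $u$ and $v$ intact, so the Taylor expansion still suggests a quasi-linear sample complexity. We prove that this prediction fails by a polynomial factor, and we compute the correct exponent. **It is set by ratios of covariance eigenvalues and varies continuously between 1 and 3.**

## 2. Results and mechanism: an informal overview

### 2.1 The mixed cumulant model with distractors

Fix $J\ge1$ and orthonormal vectors $u_1,\dots,u_J,u,v\in\mathbb R^d$. The label $y$ is uniform on $\{\pm1\}$, and $z\sim\mathcal N(0,I_d)$. If $y=-1$, the input is $x=z$. If $y=1$, it is

$$
x=\underbrace{\sum_{j=1}^J\sqrt{\beta_j}\,\lambda_ju_j}_{\text{distractors}}+\underbrace{\sqrt{\beta_u}\,\lambda u+S\big(\sqrt{\beta_v}\,\nu v+z\big)}_{\text{MCM}},\qquad S=(I+\beta_vvv^\top)^{-1/2}. \tag{1}
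$$

Here $\lambda\sim\mathcal N(0,1)$, $\nu$ is uniform on $\{\pm1\}$, and $\rho=\mathbb E[\lambda\nu]>0$. The pair $(\lambda,\nu)$ is independent of $z$. The $\lambda_j$ are standard Gaussians, independent of each other and of everything else. All strengths are positive constants, with $\beta_1\ge\dots\ge\beta_J$.

On the plane spanned by $u$ and $v$, the covariance of the planted class differs from the identity by

$$
\begin{pmatrix}\beta_u&c_{uv}\\ c_{uv}&0\end{pmatrix},\qquad c_{uv}=\rho\sqrt{\frac{\beta_u\beta_v}{1+\beta_v}}.
$$

This matrix has unit eigenvectors $e_\pm$ and eigenvalues

$$
\mu_\pm=\tfrac12\Big(\beta_u\pm\sqrt{\beta_u^2+4c_{uv}^2}\Big).
$$

Write $\mu=\mu_+$. The vector $e_+\propto\mu u+c_{uv}v$ overlaps with $v$, which is the source of the original speed-up. We study distractors that are stronger than this direction, so $\beta_J>\mu$.

We train $m$ neurons on the same stream of independent samples, using projected online SGD with a loss $\mathcal L(w\cdot x,y)$. The initial weights are independent and uniform on the sphere. Each neuron follows

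$$
w_{t+1}=\frac{w_t+\eta g_t}{|w_t+\eta g_t|},\qquad g_t=-(I-w_tw_t^\top)\nabla_w\mathcal L(w_t\cdot x_t,y_t),\qquad\eta=\frac\delta d. \tag{2}
$$

For $m=1$ and the correlation loss $1-y\sigma(w\cdot x)$, this is the algorithm of Bardone and Goldt. For larger $m$ and the same loss, it trains the first layer of the network $\sum_i\sigma(w^i\cdot x)$. *Weak recovery* means that $|w_t\cdot v|$ reaches a positive constant for some neuron.

### 2.2 One distractor produces every exponent between 1 and 3

We first describe the mechanism heuristically, for a single neuron.

**The race leaves a head start.** All overlaps start at order $d^{-1/2}$ and grow exponentially, at rates proportional to their eigenvalues. When the overlap with $u_1$ reaches order one, the overlap with $e_+$ has only reached
$$r=d^{-\frac12+\frac{\mu}{2\beta_1}}.$$

**Saturation switches off the covariance signal.** Gaussian statistics enter the loss only through the variance of $w\cdot x$. The neuron moves along $u_1$ until this variance is optimal. The covariance then stops producing a gradient in every direction at once, including $e_+$.

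**The fourth cumulant has to finish the job.** It produces a drift of order $r^3$. SGD noise, through the normalisation in (2), produces an opposing drift of order $\delta r$. Progress requires $\delta\lesssim r^2$, and then takes $d/(\delta r^2)\gtrsim d/r^4=d^{3-2\mu/\beta_1}$ steps.

### 2.3 Width restores the speed-up, at a price set by the whole spectrum

Among many neurons, some escape unusually late along all the distractors, and so collect a larger head start. Measure time so that an eigenvalue $\beta$ amplifies its overlap by $d^{\beta\tau}$ in time $\tau$. The probability of not having escaped by time $\tau$ is about $d^{-I(\tau)}$, where

$$
I(\tau)=\sum_{j=1}^J\big(\beta_j\tau-\tfrac12\big)_+ .
$$

The last of $d^\omega$ neurons escapes at the largest $\tau$ with $I(\tau)\le\omega$, and its head start is $d^{-1/2+\mu\tau}$. This leads to the exponent

$$
\gamma(\omega)=\max\{1,\;3-4\mu\,\tau(\omega)\},\qquad \tau(\omega)=\min_{1\le i\le J}\frac{\omega+i/2}{\beta_1+\dots+\beta_i}. \tag{3}
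$$

We prove that $\gamma(\omega)$ is exact.

| Data | Neurons | Sample exponent | Source |
|---|---|---|---|
| Cumulant spike only | 1 | $3$ | Bardone and Goldt |
| Correlated latents | 1 | $1$ | Bardone and Goldt |
| Correlated latents and distractors | 1 | $3-2\mu/\beta_1$ | Theorems 1 and 2 |
| Correlated latents and distractors | $d^\omega$ | $\gamma(\omega)$ | Theorems 1 and 2 |

## 3. Rigorous analysis: a real-valued sample exponent

**Assumption 1 (latent variables).** The pairs $(\lambda,\nu)$ and $(-\lambda,-\nu)$ have the same law, $\rho>0$, and $\mathbb E[\lambda^3\nu]\le3\rho$.

This holds for $\nu=\operatorname{sign}(\lambda)$, the example of Bardone and Goldt. More generally, it holds for $\nu=\operatorname{sign}(c\lambda+\sqrt{1-c^2}\lambda')$, with $\lambda'$ an independent standard Gaussian and $0<c\le1$. In that case $\rho=c\sqrt{2/\pi}$ and $\mathbb E[\lambda^3\nu]-3\rho=-c^3\sqrt{2/\pi}$.

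**Assumption 2 (saturation).** The map $h\mapsto\mathcal L(h,y)$ is locally Lipschitz, and $\varphi_y=-\partial_h\mathcal L(\cdot,y)$ has polynomial growth. Define

$$
f(s)=-\tfrac12\,\mathbb E\,\mathcal L(\sqrt{1+s}\,Z,1),\qquad Z\sim\mathcal N(0,1).
$$

There is $s_*>0$ such that $f'>0$ on $[0,s_*)$, $f'(s_*)=0$ and $f''(s_*)<0$. Finally, $\beta_J>\max(\mu,s_*)$.

Two examples are the following.

- The square loss with $\sigma=\frac12\mathrm{ReLU}$ has $s_*=8/\pi-1$.
- The correlation loss with $\sigma(h)=\cos(h/2)-\cos h$ has $s_*=\frac83\log4-1\approx2.70$. This activation also satisfies Assumption 1 of Bardone and Goldt.

### 3.1 No learning rate beats the exponent

**Theorem 1.** *Under Assumptions 1 and 2, let $\omega\ge0$, $m=\lceil d^\omega\rceil$ and $\varepsilon>0$. For every sequence of learning rates $\delta=\delta_d>0$,*

$$
\max_{i\le m}\ \max_{t\le d^{\gamma(\omega)-\varepsilon}}\big(|w_t^i\cdot u|+|w^i_t\cdot v|\big)\longrightarrow0\quad\text{in probability.}
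$$

The negative result of Bardone and Goldt, for independent latents, stops at the horizon $t\ll d/\delta^2$. Theorem 1 has no such restriction. This matters here, because $d/\delta^2$ is smaller than $d^{\gamma}$ for the large learning rates that one might hope to exploit.

### 3.2 The exponent is attained

**Theorem 2.** *Under Assumptions 1 and 2, let $\omega\ge0$, $m=\lceil d^\omega\rceil$ and $\varepsilon>0$. If $\omega>0$, assume also that $\varphi_{\pm1}$ are $C^1$ with bounded derivatives. There are a sequence $\delta_d$ and a constant $\iota>0$ such that*

$$
\mathbb P\Big(\max_{i\le m}\ \max_{t\le d^{\gamma(\omega)+\varepsilon}}|w^i_t\cdot v|\ge\iota\Big)\longrightarrow1 .
$$

The learning rate in the proof is slightly below $d^{-(\gamma(\omega)-1)/2}$. The main difficulty for $\omega>0$ is that the neurons share their data, so their escape times are dependent. We show that for most data streams a large enough *volume* of initial weights escapes late. The argument combines topological degree with a bound on the Jacobian of SGD.

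**Corollary 3.**

1. *Take $\nu=\operatorname{sign}(\lambda)$, $\beta_u=5$, $\beta_v=10$, $J=1$ and either of the two example losses. For every $\gamma\in(1,3)$, the choice $\beta_1=2\mu/(3-\gamma)$ makes $\gamma$ the optimal sample exponent of a single neuron.*
2. *Under the hypotheses of Theorem 2, the optimal exponent equals 1 if and only if*
$$\omega\ge\frac12\sum_{j=1}^J\Big(\frac{\beta_j}{\mu}-1\Big).$$

*Proof.* In part 1, $\beta_1>\mu\approx5.52>s_*$, so the theorems apply. In part 2, $\gamma(\omega)=1$ exactly when $I(1/(2\mu))\le\omega$. ∎

The values of $\beta_u$ and $\beta_v$ in part 1 are those of the experiments of Bardone and Goldt. Adding two distractors of strengths 20 and 10 raises the cost for one neuron to about $d^{2.45}$ samples. Returning to $d^{1+o(1)}$ samples takes about $d^{1.72}$ neurons.

**Remark 4 (output weights of both signs).** A neuron trained on $-\mathcal L$ looks for directions of low variance, and the distractors in (1) do not obstruct it. One more distractor does. Add an independent Gaussian direction $u_0$ whose variance in the planted class is $1-\beta_0$. Suppose that $s\mapsto-f(-s)$ also saturates as in Assumption 2, at a point $\tilde s_*$, and that $\max(|\mu_-|,\tilde s_*)<\beta_0<1$.

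Then Theorem 1 still holds for neurons trained on $\mathcal L$. For neurons trained on $-\mathcal L$, it holds with exponent $\max\{1,3-(2+4\omega)|\mu_-|/\beta_0\}$. The proof and an example are at the end of Appendix A.3.

## 4. Discussion

### 4.1 The scope of the lower bound

Theorem 1 concerns algorithm (2). The statistical task remains easy, since the top $J+1$ principal components reveal $e_+$ from $O(d)$ samples. What the theorem limits is the mechanism proposed to explain the speed of SGD. A neuron profits from correlated latents only until another direction has supplied the variance that its loss rewards.

The theorem does not cover interacting neurons or learning rates that change during training. It also does not cover losses without saturation, such as the correlation loss with ReLU.

### 4.2 Further related work

**Structured inputs and non-integer exponents.** Covariance structure aligned with the signal can speed up SGD (Mousavi-Hosseini et al., 2023; Ricci et al., 2026). Intermediate exponents are known to arise when spike strengths or hyperparameters are themselves powers of $d$ (Mousavi-Hosseini et al., 2023; Tsiolis et al., 2025). Here the data parameters are constants and the learning rate is optimised.

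The closest precedent we know is in multi-spiked matrix PCA. There, Ben Arous et al. (2024) prove a sufficient sample size whose exponent contains a ratio of signal strengths. Our exponents come from the handover between the second and fourth cumulants, and have matching lower bounds. Ren and Lee (2024) show in another setting that the lowest Taylor order can miss the relevant dynamics.

**Escape from an unstable point.** Power laws with eigenvalue ratios are classical for diffusions with small noise (Bakhtin, 2011). The function $I(\tau)$ is the long-exit-time exponent established for such diffusions by Bakhtin and Chen (2021), following Mikami (1995). We prove the versions we need directly, for discrete SGD and for many trajectories driven by the same data.

**Noise, width and competing features.** The contraction caused by SGD noise is the corrector of Ben Arous et al. (2022), which goes back to Saad and Solla (1995). Barzilai and Shamir (2026) prove other algorithm-specific lower bounds for SGD on multi-index models. Arnaboldi et al. (2023) find that width gains only a constant factor in phase retrieval, whereas here it changes the exponent. LaBonte and Muthukumar (2026) prove that an easy feature suppresses a harder one in an XOR model.

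## 5. Concluding perspectives

In the presence of stronger principal components, correlated latent variables give a saturating neuron a polynomial head start towards the cumulant spike. The size of this head start determines the sample complexity, and (3) gives the exact trade-off between samples and width.

Two questions remain open. A cyclic learning rate could restart the race many times and might substitute for width. Interacting neurons could remove the distractors from each other's gradients, and might need far less width than Corollary 3 requires.

## Appendix A. Dynamical analysis

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $d$. Such events can be intersected over polynomially many times and starting points. Constants $c,C>0$ never depend on $d$. Constants in the expressions $O(\bar a)$ and $C\bar a$ do not depend on the small radius $\bar a$ introduced below.

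### A.1 The effective dynamics

Let $U$ have columns $u_1,\dots,u_J,e_+,e_-$, and let $M=\operatorname{diag}(\beta_1,\dots,\beta_J,\mu_+,\mu_-)$. Write

$$
\alpha=U^\top w=(a,b)\in\mathbb R^J\times\mathbb R^2,\qquad \xi=U^\top x=(\xi_a,\xi_b),\qquad h=w\cdot x,
$$
$$
R=\sqrt{1-|\alpha|^2},\qquad s=\alpha^\top M\alpha,\qquad s_a=\sum_j\beta_ja_j^2,\qquad k=2f'(0)>0 .
$$

Fix $\bar s\in(s_*,\beta_J)$ with $f'<0$ on $(s_*,\bar s]$, and fix $\bar\alpha\in(\sqrt{\bar s/\beta_J},1)$. Expansions are uniform on $|\alpha|\le\bar\alpha$. This ball contains all points with $s_a\le\bar s$ and $|b|$ small.

We have $h=\alpha\cdot\xi+RZ$, with $Z$ standard Gaussian and independent of $(\xi,y)$. Differentiating the Gaussian density shows that the mean of any function of $(\xi,h,y)$ with polynomial growth is smooth on $|\alpha|<1$. This applies to

$$F(\alpha)=-\mathbb E\,\mathcal L(h,y),\qquad D(\alpha)=\mathbb E\,\varphi_y(h)^2>0.$$

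Let $\kappa_4(b)$ be the fourth cumulant of $b\cdot\xi_b$ in the planted class, and set $Q=f''(s_*)\kappa_4/6$.

**Lemma 5 (population loss).** *We have $\nabla F=PM\alpha+(0,K)$, where*

$$
P=2f'(s)+O(|b|^4),\qquad K=\tfrac16f''(s)\nabla\kappa_4(b)+O(|b|^5).
$$

*The quartic form $Q$ is positive at $e_+$ and vanishes on the line spanned by $u$.*

*Proof.* The class $y=-1$ contributes a constant to $F$. In the planted class, $h$ has variance $1+s$ and is the sum of $W=b\cdot\xi_b$ and an independent centred Gaussian. Put $G(p,q)=-\frac12\mathbb E\mathcal L(p+\sqrt qZ,1)$. Up to a constant, $F$ then equals

$$\Psi(s,b)=\mathbb E\,G(W,1+s-\operatorname{Var}W).$$

Expand in $b$ at fixed $s$, using $\partial_qG=\frac12\partial_p^2G$ and the symmetry of $W$. The quadratic terms cancel. The quartic terms sum to $\partial_p^4G(0,1+s)\kappa_4(b)/24$. Hence

$$\Psi=f(s)+\tfrac16f''(s)\kappa_4(b)+O(|b|^6),$$

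with a smooth remainder. Take $P=2\partial_s\Psi$ and $K=\nabla_b\Psi$.

Finally, $W$ equals $A\lambda+B\nu$ plus an independent Gaussian, where $A=\sqrt{\beta_u}\,w\cdot u$ and $B=\sqrt{\beta_v/(1+\beta_v)}\,w\cdot v$. Therefore

$$
\kappa_4=4\big(\mathbb E[\lambda^3\nu]-3\rho\big)A^3B-12\rho^2A^2B^2-8\rho AB^3-2B^4 .
$$

This vanishes if $B=0$. It is negative if $A,B>0$, as is the case at $e_+$. ∎

Define $\Lambda=\alpha\cdot\nabla F$, $\Gamma=\delta D(\alpha)/2$ and the vector field

$$
X=PM\alpha-(\Lambda+\Gamma)\alpha+(0,K). \tag{4}
$$

For a function $\Phi$ of $\alpha$, write $\dot\Phi=X\cdot\nabla\Phi$. Since $\Lambda=Ps+b\cdot K$,

$$
\dot s_a=2\sum_j\beta_ja_j^2\Big[2f'(s_a)(\beta_j-s_a)-\Gamma+O(|b|^2)\Big]. \tag{5}
$$

**Lemma 6 (one step).** *Let $\delta$ be bounded and $\Delta=\alpha_{t+1}-\alpha_t$. Conditionally on $w_t$, we have $\|\Delta\|_{L^p}\le C_p\eta$ for every $p$. If $|\alpha_t|\le\bar\alpha$, then also*

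$$
\mathbb E\Delta=\eta X+O(\eta^2),\qquad \mathbb E[\Delta_i\Delta_j]=\eta^2\big(D_j\mathbf 1_{i=j}+O(|\alpha_t|+\eta)\big)\quad(i,j\le J),
$$

*where the $D_j$ are positive constants.*

*Proof.* With $\varphi=\varphi_y(h)$ and $N=(1+\eta^2\varphi^2|x-hw|^2)^{1/2}$,

$$
\Delta=\frac{\eta\varphi\,(\xi-h\alpha)}N-\Big(1-\frac1N\Big)\alpha. \tag{6}
$$

We have $1-1/N=\frac12\eta^2\varphi^2|x-hw|^2+O(\eta^4\varphi^4|x|^4)$. Its $L^p$ norm is $O(\eta^2d)=O(\eta)$, which gives the moment bound.

The part of $x$ orthogonal to $w$ and to the spikes is a standard Gaussian independent of $(\xi,h,y)$. So $\mathbb E[\varphi^2|x-hw|^2]=dD+O(1)$. Differentiating under the expectation gives $\mathbb E[\varphi(\xi-h\alpha)]=\nabla F-\Lambda\alpha$. Together these give the mean.

Finally, $\Delta_j=\eta\varphi\xi_j+O_{L^2}(\eta|\alpha|+\eta^2)$. At $\alpha=0$, the variables $h,\xi_1,\dots,\xi_J$ are independent and centred given $y$. This gives the second moments. ∎

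Next we build coordinates in which the covariance signal disappears. For $a\ne0$, define the *clock* $\zeta(\alpha)$ as the unique solution of

$$
\sum_j(\beta_j-s_*)\,(a_j/R)^2\,e^{-2\beta_j\zeta}=s_* . \tag{7}
$$

It is smooth and tends to $-\infty$ as $a\to0$. When $b=0$, it vanishes exactly on the saturation set $s_a=s_*$.

**Lemma 7 (almost conserved quantities).** *Let $\chi:\mathbb R\to\mathbb R$ be smooth. For each coordinate $b_i$, with eigenvalue $\mu_i$, set $Y_i=(b_i/R)e^{-\mu_i\chi(\zeta)}$. There is $\bar\beta(\alpha)\in[\beta_J,\beta_1]$ such that*

$$
\dot Y_i=\Big[(1-\chi')\Big(P\mu_i-\frac\Gamma{R^2}\Big)-\chi'\frac{\Gamma}{R^2}\Big(1-\frac{\mu_i}{\bar\beta}\Big)\Big]Y_i+\frac{e^{-\mu_i\chi(\zeta)}}RK_i . \tag{8}
$$

*Proof.* By (4), $\dot R/R=-\Lambda+\Gamma|\alpha|^2/R^2$. So the derivative of $\alpha/R$ along $X$ is

$$(PM-\Gamma/R^2)\,\alpha/R+(0,K)/R.$$

Differentiating (7) gives $\dot\zeta=P-\Gamma/(R^2\bar\beta)$, where $\bar\beta$ is the average of the $\beta_j$ weighted by the terms of (7). The product rule gives (8). ∎

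### A.2 Controlling the noise for polynomial times

**Lemma 8.** *Let $Z_t$ be $\mathcal F_{t+1}$-measurable and let $\varsigma_t\in[0,d^{-c}]$ be $\mathcal F_t$-measurable. Suppose that, for every $p$,*

$$\mathbb E[Z_t\mid\mathcal F_t]\le-d^c\varsigma_t^2,\qquad\mathbb E[|Z_t|^p\mid\mathcal F_t]\le C_p\varsigma_t^p.$$

*Then w.o.p. $\sum_{t_1\le t<t_2}Z_t\le d^{-c/2}$ for all $t_1<t_2\le d^4$.*

*Proof.* Set $W_0=0$ and $W_{t+1}=(W_t+Z_t)_+$, so that $W_{t_2}$ bounds all these sums. For even $p\ge4$,

$$
\mathbb E[W_{t+1}^p\mid\mathcal F_t]-W_t^p\le-pd^c\varsigma_t^2W_t^{p-1}+C_p\big(\varsigma_t^2W_t^{p-2}+\varsigma_t^p\big)\le C_p'd^{-cp},
$$

where the last step maximises over $W_t\ge0$. Markov's inequality and a union bound give failure probability $O(d^{8-cp/2})$, and $p$ is arbitrary. ∎

**Lemma 9 (comparison).** *Let $\delta$ be bounded. Let the set $\Omega\subset\{|\alpha|\le\bar\alpha\}$, the function $\Phi$, the scale $\ell\in(0,1]$ and the margin $q\in(0,1]$ be deterministic, possibly depending on $d$. Suppose that $q\ell^2\ge d^c\eta$, and that $|\nabla\Phi|\le C/\ell$ and $|\nabla^2\Phi|\le C/\ell^2$ within distance $c\ell$ of $\Omega$.*

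*Then w.o.p. all steps before time $d^4$ have length $o(\ell)$, and*

$$
\Phi(\alpha_{t_2})-\Phi(\alpha_{t_1})\le\eta\sum_{t_1\le t<t_2}\big(\dot\Phi(\alpha_t)+q\big)+o(1)
$$

*simultaneously for all $t_1<t_2\le d^4$ such that $\alpha_t\in\Omega$ for $t_1\le t<t_2$.*

*Proof.* By Lemma 6, w.o.p. all steps have length at most $\eta d^{c/2}=o(\ell)$. For a step starting in $\Omega$, Taylor's formula then bounds the increment of $\Phi$ by $\nabla\Phi\cdot\Delta+C|\Delta|^2/\ell^2$. Put

$$
Z_t=\mathbf 1_{\alpha_t\in\Omega}\big(\nabla\Phi\cdot\Delta+C|\Delta|^2/\ell^2-\eta\dot\Phi-\eta q\big),\qquad\varsigma_t=\mathbf 1_{\alpha_t\in\Omega}\,\eta/\ell .
$$

The conditional $L^p$ norms of $Z_t$ are $O(\varsigma_t)$, and its conditional mean is at most $(C-d^c)\varsigma_t^2$. Apply Lemma 8. ∎

We will often use the following consequence. Suppose $\dot\Phi\le-q$ on $\Omega\cap\{c_1\le\Phi\le c_2\}$, for constants $c_1<c_2$. Then w.o.p. the trajectory cannot pass from $\Phi\le c_1$ to $\Phi\ge c_2$ while it stays in $\Omega$. We call such a strip a *barrier*.

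### A.3 Proof of Theorem 1

Fix $\iota\in(0,1/2)$ and let $n=d^{\gamma(\omega)-\varepsilon}$. By a union bound, it suffices to show that one neuron reaches $|b|\ge\iota$ by time $n$ with probability $o(1/m)$.

**Large learning rates.** Put $\varsigma=\min(\eta,d^{-1/2})$, and let $\Delta'$ be the first term in (6). Since $|\eta\varphi/N|\le\min(\eta|\varphi|,|x-hw|^{-1})$, we have $\|\Delta'\|_{L^p}\le C_p\varsigma$ for large $d$.

For small $c$, the event $E=\{|\varphi|\ge c,\ |x-hw|^2\ge d/2\}$ has probability at least $c$, uniformly over $|\alpha|\le1/2$. On $E$,

$$1-1/N\ge c\varsigma^2d=c\varsigma\min(\delta,\sqrt d).$$

Choose $C'$ so that $|\Delta'|-C'\varsigma\mathbf 1_E$ has mean at most $-\varsigma$. If $\delta$ exceeds a constant $\delta_{\max}(\iota)$, this variable bounds $|\alpha_{t+1}|-|\alpha_t|$ whenever $\iota/2\le|\alpha_t|\le\iota$. Upward jumps of $|\alpha_t|$ are at most $|\Delta'|=o(1)$ w.o.p. By Lemma 8, w.o.p. $|\alpha_t|<\iota$ for all $t\le n$.

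From now on $\delta\le\delta_{\max}$. If $\gamma(\omega)=1$, then w.o.p. $|\alpha_t|\le|\alpha_0|+n\eta d^{\varepsilon/2}=o(1)$ for $t\le n$, and we are done.

Otherwise $\mu\tau(\omega)<1/2$. For small $\varepsilon_1>0$, set

$$
\tau'=\tau(\omega)+\varepsilon_1,\qquad L=d^{-1/2+\varepsilon_1},\qquad r=d^{-1/2+\mu\tau'+2\varepsilon_1}.
$$

Then $I(\tau')>\omega$. We choose $\varepsilon_1$ so that $r\to0$ and $nr^4/d\to0$. W.o.p. $|\alpha_0|\le L$.

Let $\Gamma_0=\delta D(0)/2$. Call the learning rate *small* if $\Gamma_0<k(\mu+\beta_J)/2$, and *moderate* otherwise.

**The race, for small learning rates.** Put $k_j=k\beta_j-\Gamma_0$ and $k'=k-\Gamma_0/\beta_J$. Then $k'$ is bounded away from zero, $k_j\ge k'\beta_j$, and $k\mu-\Gamma_0\le k'\mu$.

Let $T_1$ be the exit time from the box $\{|a|_\infty\le\bar a,\ |b|\le\bar a\}$, where $\bar a$ is a small constant. In this box, (4) gives

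$$
\dot a_j=(k_j+O(\bar a))\,a_j,\qquad b\cdot\dot b\le(k'\mu+C\bar a)|b|^2 . \tag{9}
$$

Set $T=\lceil\tau'\log d/(k'\eta)\rceil$. Apply Lemma 9 to $\frac12\log(|b|^2+L^2)$, with $\ell=L$ and $q=\bar a$. For small $\bar a$, it gives w.o.p.

$$
|b_t|\le2L\,e^{(k'\mu+C\bar a)\eta t}\le r\qquad\text{for }t\le\min(T_1,T,n). \tag{10}
$$

We claim that $\mathbb P(T_1>T)=o(1/m)$. Let $\mathcal J=\{j:\beta_j\tau'>1/2\}$ and $p\in(0,1)$. Define

$$
H_j(z)=\mathbb E\,\Big|z+\sqrt{D_j/(2k_j)}\,Z\Big|^{-p},\qquad H(\alpha)=\prod_{j\in\mathcal J}\eta^{-p/2}H_j(a_j/\sqrt\eta).
$$

Each $H_j$ is a Gaussian mollification of $|z|^{-p}$. So $H_j\asymp(1+|z|)^{-p}$, and its $i$th derivative is $O((1+|z|)^{-p-i})$. Homogeneity and the heat equation give

$$
k_jzH_j'+\tfrac12D_jH_j''=-pk_jH_j . \tag{11}
$$

Expand $H$ to second order in $z=a/\sqrt\eta$. The increments $\Delta z$ have $L^{p'}$ norms $O(\sqrt\eta)$ for every $p'$. Along one step, the third derivatives are at most $CH(\alpha_t)(1+|\Delta z|)^J$. Lemma 6, (9) and (11) therefore give, for $t<T_1$,

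$$
\mathbb E[H(\alpha_{t+1})\mid\mathcal F_t]\le H(\alpha_t)\Big(1-\eta\Big[p\sum_{j\in\mathcal J}k_j-C_p\bar a-C_p\sqrt\eta\Big]\Big).
$$

The initial density of $(a_j)_{j\in\mathcal J}$ is at most $C\prod_j\sqrt d\,e^{-da_j^2/4}$. Hence $\mathbb EH(\alpha_0)\le C_pd^{p|\mathcal J|/2}$. Also $H\ge c$ on the box. Iterating the inequality yields

$$
\mathbb P(T_1>T)\le d^{-pI(\tau')+C_p\bar a+o(1)}.
$$

Choosing $p$ close to 1 and then $\bar a$ small proves the claim.

By (10), it remains to treat trajectories with $T_1\le n$, $|b_{T_1}|\le r$ and $|a_{T_1}|_\infty>\bar a$. At that time, $\beta_J\bar a^2<s_a<s_*$.

**The plateau.** We follow the trajectory from time $T_1$ for small rates, and from time 0 for moderate rates. In both cases it starts with $|b|\le r$.

As long as $|b|=O(r)$, equation (5) provides a barrier that keeps $s_a\le\bar s$. For small rates, (9) provides another that keeps $s_a\ge\beta_J\bar a^2/2$.

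In Lemma 7, choose $\chi$ with $0\le\chi'\le1$, constant near $-\infty$, and such that $\chi'(\zeta)=1$ whenever $s_a\ge\beta_J\bar a^2/2$. Then $V=|Y|^2$ is smooth, also at $a=0$, and $V\asymp|b|^2$.

The bracket in (8) is at most $-c\delta$ throughout the region just described. Its second term is at most $-c\delta\chi'$, because $\mu_i\le\mu<\beta_J$. Its first term is present only for moderate rates and $|\alpha|\le2\bar a$, and there

$$
P\mu_i-\Gamma/R^2\le k\mu+C\bar a-(1-C\bar a)\Gamma_0\le-c\delta .
$$

Since $K=O(|b|^3)$, we obtain

$$
\dot V\le-c\delta V+CV^2 .
$$

Choose a constant $C_0$ so that $\Phi=V/(C_0r^2)$ starts below 1. On $1\le\Phi\le2$ we have $\dot\Phi\le-c\delta+Cr^2$. Apply Lemma 9 with $\ell=r$ and $q=c\delta/2$, decreasing $c$ so that $q\le1$. This is allowed for every $\delta\le\delta_{\max}$, because $q\ell^2/\eta=cdr^2/2$ grows polynomially.

During any stay in this strip before time $n$, the increase of $\Phi$ is at most

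$$
\frac{n\delta}d\Big(Cr^2-\frac{c\delta}2\Big)_++o(1)\le C\,\frac{nr^4}d+o(1)=o(1).
$$

So w.o.p. $\Phi$ never reaches 2, and $|b_t|=O(r)$ up to time $n$. ∎

**Proof of Remark 4.** The proof above used neither the dimension of $b$ nor the properties of $Q$. It used that $\xi_a$ is Gaussian and independent of the symmetric vector $\xi_b$, and that the eigenvalues of the $b$-block are at most $\mu$.

For neurons trained on $\mathcal L$, include the overlap with $u_0$ in $b$. For neurons trained on $-\mathcal L$, let $a$ be the overlap with $u_0$ and put all other overlaps in $b$. Then replace $M$ by $-M$ and $f(s)$ by $-f(-s)$. The same proof applies with $J=1$, $\beta_1=\beta_0$ and $\mu=|\mu_-|$.

An example is the correlation loss with $\sigma(h)=\cos(h/2)-\cos h+\cos3h$. Here $f'$ is a sum of three exponentials, so it has at most two zeros counted with multiplicity. It is negative at $-1$, positive at $0$ and negative for large $s$. It therefore has one simple zero on each side of 0, as required. ∎

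### A.4 Proof of Theorem 2

Choose $\tau'$ slightly below $\min\{\tau(\omega),1/(2\mu)\}$, with $\beta_j\tau'\neq1/2$ for all $j$. Let $\mathcal J=\{j:\beta_j\tau'>1/2\}$. If $\omega=0$, then $\mathcal J$ is empty. If $\omega>0$, then $I(\tau')<\omega$.

For sufficiently small $\varepsilon_1>0$, set

$$
L=d^{-1/2+\varepsilon_1},\qquad r=d^{-1/2+\mu\tau'-3\varepsilon_1},\qquad\delta=r^2d^{-\varepsilon_1},\qquad T=\Big\lfloor\frac{\tau'\log d}{k\eta}\Big\rfloor .
$$

Then $r\ge L$ and $\delta\le d^{-7\varepsilon_1}$. We will prove recovery within $2/(\eta r^2)=2d^{3-4\mu\tau'+13\varepsilon_1}$ steps. This is at most $d^{\gamma(\omega)+\varepsilon}$ for suitable $\tau'$ and $\varepsilon_1$.

We use three more small constants, chosen in the order $\bar a$, $\kappa$, $\bar b$, with $\bar b\le\bar a$. Let $T_1$ be the exit time from the box $\{|a|_\infty\le\bar a,\ |b|\le\bar b\}$.

Call a starting point *good* if $|\alpha_0|\le d^{-1/2+\varepsilon_1/2}$ and $|b_{+,0}|\ge d^{-1/2-\varepsilon_1}$. Call it *late*, for a given data stream, if $T_1>T$.

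**Lemma 10 (the race).** *From any fixed good starting point, w.o.p. the following hold for $t\le\min(T_1,d^4)$.*

1. *$|b_t|\le2Le^{(k\mu+C\bar a)\eta t}$ and $|a_{j,t}|\le2Le^{(k\beta_j+C\bar a)\eta t}$.*
2. *$b_{-,t}^2\le\kappa^2(b_{+,t}^2+L^2)$.*
3. *$|b_{+,t}|\ge\frac12d^{-1/2-\varepsilon_1}e^{(k\mu-C\bar a)\eta t}$.*
4. *If $t_1\le t$ and $|a_{j,t_1}|\ge\frac12d^{-1/2}$, then $a_{j,t}/a_{j,t_1}\ge\frac34e^{(k\beta_j-C\bar a)\eta(t-t_1)}$.*

*Proof.* Since $\delta\to0$, in the box we have

$$\dot a_j=(k\beta_j+O(\bar a))a_j,\qquad\dot b_\pm=(k\mu_\pm+O(\bar a))b_\pm+O(|b|^3).$$

Each item follows from Lemma 9 with a constant margin.

For item 1, use $\frac12\log(|b|^2+L^2)$ and $\frac12\log(a_j^2+L^2)$, with $\ell=L$.

For item 2, use $\Phi=b_-^2/(b_+^2+L^2)$, again with $\ell=L$. It starts at $o(1)$. Because $\mu_-<0<\mu_+$, it satisfies $\dot\Phi\le-c\Phi+C\bar b^2$ where $\Phi\le1$. So $\kappa^2/2\le\Phi\le\kappa^2$ is a barrier when $\bar b$ is small.

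For item 3, use $-\log|b_+|$ on $|b_+|\ge\ell=\frac14d^{-1/2-\varepsilon_1}$. By item 2, the error term satisfies $|b|^3/|b_+|\le C(\bar b^2+L^3/\ell)\le C\bar a$.

For item 4, use $-\log|a_j|$ on $|a_j|\ge\ell=\frac14d^{-1/2}$.

In the last two cases, the resulting bound keeps the trajectory in the stated region. Steps of length $o(\ell)$ cannot change the sign. ∎

**Lemma 11 (a late neuron exists).** *With probability $1-o(1)$, one of the $m$ starting points is both good and late.*

*Proof.* A uniform starting point is good with probability $1-o(1)$. By item 1 of Lemma 10, $b$ and the $a_j$ with $j\notin\mathcal J$ stay $o(1)$ up to time $\min(T,T_1)$. This settles the case where $\mathcal J$ is empty.

Now let $i=|\mathcal J|\ge1$ and $\Sigma=\sum_{j\in\mathcal J}\beta_j$. Decompose the starting point as

$$
w_0=\sum_{j\in\mathcal J}z_ju_j+\sqrt{1-|z|^2}\,\hat w ,
$$

where $\hat w$ is a unit vector orthogonal to these $u_j$. The variables $z$ and $\hat w$ are independent. The density of $z$ is at least $cd^{i/2}$ on the cube $\mathcal C=[-d^{-1/2},d^{-1/2}]^i$.

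With probability $1-o(1)$ over $\hat w$, every $z\in\mathcal C$ gives a good point. Fix such a $\hat w$. For each data stream, $w_t(z)$ is a $C^1$ function of $z$.

*Step 1: SGD expands volumes slowly.* Normalisation has a derivative of norm at most 1, because $|w+\eta g|\ge1$. For a unit vector $e\perp w$, the derivative of $g$ is

$$
g'e=\varphi_y'(h)(e\cdot x)(x-hw)-\varphi_y(h)\big((e\cdot x)w+he\big).
$$

Thus $\|g'e\|_{L^p}\le C_p\sqrt d$, and $\|e'\cdot g'e\|_{L^p}\le C_p$ for any fixed unit vector $e'$. For an orthonormal tangent frame $e_1,\dots,e_i$, the Gram determinant of the vectors $(I+\eta g')e_l$ is therefore

$$
1+2\eta\sum_le_l\cdot g'e_l+O_{L^p}(\eta\delta). \tag{12}
$$

Differentiating $\mathbb Eg=U\nabla F-\Lambda w$ shows that in the box

$$\mathbb E[e\cdot g'e]=k\,e^\top UMU^\top e+O(\bar a).$$

The $i$ largest eigenvalues of $UMU^\top$ sum to $\Sigma$. By Ky Fan's maximum principle, the $p$th power of (12) has mean at most $1+2p\eta(k\Sigma+C\bar a)+C_p\eta\delta$.

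Let $\operatorname{Jac}(z)$ be the $i$-dimensional Jacobian of $z\mapsto w_T(z)$. Iterating the last bound gives, for every integer $p\ge1$,

$$
\mathbb E\big[\operatorname{Jac}(z)^{2p}\,\mathbf 1_{z\text{ late}}\big]\le d^{\,2p(\tau'\Sigma+C\bar a)+o(1)}, \tag{13}
$$

where $C$ does not depend on $p$.

*Step 2: passing to all of $\mathcal C$.* On the whole sphere, $\mathbb E[e\cdot g'e]\le C$. The calculation above, applied to a single vector, gives $\mathbb E|\nabla_zw_t|^{2p}\le d^{Cp+o(1)}$ for $t\le T$. By the inequalities of Markov and Morrey, w.o.p.

$$|w_t(z)-w_t(z')|\le d^{C}|z-z'|^{1/2}\qquad\text{for all }z,z'\in\mathcal C,\ t\le T.$$

So there is a deterministic net of polynomial size such that every trajectory from $\mathcal C$ stays within $1/d$ of a net trajectory until time $T$. Lemma 10 holds w.o.p. on the whole net.

Consequently, for every $z\in\mathcal C$, items 1 and 4 apply to a trajectory within $1/d$ of $w_t(z)$. They apply up to and including any time $t\le T$ before which $|a(z)|_\infty<\bar a/2$. Indeed, the net trajectory cannot have left the box earlier, since item 1 keeps its $b$ small.

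*Step 3: the late points cover a cube of constant size.* Let $\psi$ be a continuous function with values in $[0,1]$. Take it equal to 1 on $|a|_\infty\le\bar a/4$ and to 0 on $|a|_\infty\ge\bar a/2$. Put $\pi_{-1}=1$ and $\pi_t=\prod_{t'\le t}\psi(a_{t'})$. Define the continuous map

$$
G(z)=\sum_{t=0}^T(\pi_{t-1}-\pi_t)\,a_{\mathcal J,t}+\pi_T\,a_{\mathcal J,T}\in\mathbb R^i .
$$

This is a convex combination of positions, all at times covered by Step 2.

Let $\mathcal A$ be the set of $z\in\mathcal C$ with $|a_t|_\infty\le\bar a/4$ for all $t\le T$. Points of $\mathcal A$ are late, and on $\mathcal A$ we have $G=a_{\mathcal J,T}$.

If $z\notin\mathcal A$, consider the first time at which some $|a_j|$ exceeds $\bar a/4$. Item 1 forces $j\in\mathcal J$. No earlier time has positive weight in $G$. By item 4, at all times with positive weight, $a_j$ has the same sign and size at least $\bar a/8$. Hence

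$$
|G(z)|_\infty\ge\bar a/8\qquad\text{for }z\notin\mathcal A. \tag{14}
$$

On the face $z_j=\pm d^{-1/2}$, item 4 gives $\pm G_j(z)>0$. It also gives $z\notin\mathcal A$, because $\beta_j\tau'>1/2$. The straight-line homotopy from $G$ to the identity therefore has no zero on $\partial\mathcal C$, so $G$ has Brouwer degree 1 at the origin.

By (14), $G(\partial\mathcal C)$ avoids the cube $(-\bar a/8,\bar a/8)^i$, so the degree is 1 on this whole cube. Each of its points has a preimage, and (14) places that preimage in $\mathcal A$. The area formula now yields

$$
\int_{\mathcal A}\operatorname{Jac}(z)\,dz\ge(\bar a/4)^i . \tag{15}
$$

*Step 4: counting.* Fix $0<\varepsilon_2<\omega-I(\tau')$. Take $\bar a$ small and $p$ large in (13). Then the points with $\operatorname{Jac}>d^{\tau'\Sigma+\varepsilon_2}$ contribute $o(1)$ in probability to (15). So with probability $1-o(1)$, uniformly in $\hat w$, the late points of $\mathcal C$ have volume at least $cd^{-\tau'\Sigma-\varepsilon_2}$.

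By Fubini's theorem, the following holds with probability $1-o(1)$ over the data. A uniform starting point is good and late with conditional probability at least

$$cd^{\,i/2-\tau'\Sigma-\varepsilon_2}=cd^{-I(\tau')-\varepsilon_2}\gg1/m.$$

The $m$ starting points are independent given the data, which proves the lemma. ∎

It remains to show that a good, late neuron recovers $v$. All events below hold w.o.p., so they hold for all good neurons simultaneously.

**Leaving the box.** By Lemma 10, $T_1\le C\log d/\eta$. Since $T_1>T$, at time $T_1$ we have

$$|b_+|\ge d^{\varepsilon_1}r,\qquad|b_-|\le2\kappa|b_+|.$$

Let $T_2\ge T_1$ be the first time at which $|b|>\bar b$. If $T_2=T_1$, then $|w\cdot v|\ge c\bar b$, because $e_+\cdot v>0$ and $\kappa$ is small. Otherwise $\beta_J\bar a^2<s_a<s_*/2$ at time $T_1$.

**Reaching saturation.** On the unit circle, $Q$ is a trigonometric polynomial and has finitely many critical values. Fix $Q_0>0$ such that $Q(e_+)>2Q_0$ and no critical value lies in $[Q_0,2Q_0]$. Let $\theta>0$ be small in terms of $Q_0$. It is fixed before $\kappa$ and $\bar b$.

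Suppose $|b|\le\bar b$, with $\bar b$ small. By (5), $\dot s_a\ge c$ on $\beta_J\bar a^2/2\le s_a\le s_*-\theta/2$, and $\dot s_a\le-c$ on $s_*+\theta/2\le s_a\le\bar s$. Here $c=c(\bar a,\theta)$. Unless $T_2$ comes first, Lemma 9 shows that $|s_a-s_*|\le\theta$ at some time $T'\le T_1+C/\eta$. It also shows that $|s_a-s_*|\le2\theta$ from then until $T_2$.

Use Lemma 7 with $\chi(\zeta)=\zeta$. In the region just described, the ratios $Y_\pm/b_\pm$ lie between positive constants depending on $\bar a$, and

$$|\dot Y|\le C(\bar b^2+\delta)|Y|.$$

Apply Lemma 9 to $\pm\log|Y|$ and to the coordinates of $\pm Y/|Y|$, with $\ell=r$ and $q=\bar b^2$. Between $T_1$ and $\min(T',T_2)$, these quantities change by at most $C(\bar a,\theta)\bar b^2+o(1)$.

For small $\kappa$ and $\bar b$, both $Y/|Y|$ and $b/|b|$ therefore stay as close to $\pm e_+$ as we wish. If $T_2$ comes first, then again $|w_{T_2}\cdot v|\ge c\bar b$. Otherwise, at time $T'$,

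$$
|Y|\ge cd^{\varepsilon_1}r,\qquad\Theta:=Q(Y)/|Y|^4\ge2Q_0 .
$$

**Following the fourth cumulant.** Between $T'$ and $T_2$ we have $|\zeta|\le C(\theta+\bar b)$. Lemmas 5 and 7 give, for $|Y|\ge r$,

$$
\dot Y=R^2\,\nabla Q(Y)+O\big((\theta+\bar b+d^{-\varepsilon_1})|Y|^3\big).
$$

The implied constant does not depend on $\bar a$, $\theta$ or $\bar b$, and $R^2\ge1-\bar\alpha^2$.

The radial component of $\nabla Q(Y)$ is $4\Theta|Y|^3$. Its angular component has size at least $c|Y|^3$ when $Q_0\le\Theta\le2Q_0$. For small $\theta$ and $\bar b$, it follows that on $|Y|\ge r$

$$
\dot\Theta\ge cr^2\quad\text{if }Q_0\le\Theta\le2Q_0,\qquad\qquad X\cdot\nabla\frac{r^2}{|Y|^2}\le-cr^2\quad\text{if }\Theta\ge Q_0 .
$$

Apply Lemma 9 to $-\Theta$ and to $r^2/|Y|^2$, with $\ell=r$ and $q=cr^2/2$. This is allowed because $r^4/\eta=r^2d^{1+\varepsilon_1}\ge d^{\varepsilon_1}$. Up to time $T_2$, neither $\Theta\ge Q_0$ nor $|Y|\ge r$ can be the first to fail, and

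$$
0\le r^2/|Y_t|^2\le o(1)-\tfrac c2\,\eta r^2\,(t-T').
$$

Hence $T_2-T'\le1/(\eta r^2)$, and so $T_2\le2/(\eta r^2)$.

Finally, $Q$ vanishes along $u$. So $\Theta\ge Q_0$ forces the $v$-component of $Y$ to have size at least $cQ_0|Y|$. Since $b=RY+O((\theta+\bar b)|Y|)$, we conclude that $|w_{T_2}\cdot v|\ge c\bar b$. This is weak recovery with $\iota=c\bar b$. ∎
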